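# Order determination without a shared subspace: Exact local sample sizes and minimax thresholds in reduced rank regression and sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** 62H15, 62C20, 62B05, 68W15

**Keywords:** Distributed estimation, Heterogeneity, Identifiability, Order determination, Reduced rank regression, Sufficient dimension reduction

## Abstract

We consider $m$ machines with $n$ observations each. Every machine has its own regression on $p$ covariates, and no subspace is shared. We show that the largest local order can be recovered even when no single machine can detect any dependence, and we determine the cost.

For fixed dimensions and independently sampled machines, the order is identified up to an exact limit. The limit is $n$ in reduced rank regression with standard normal covariates and errors. It is $\lfloor n/2\rfloor$ for arbitrary smooth links and a common smooth covariate density on a ball, and $\lfloor n/4\rfloor$ when that density also varies.

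For $q$ responses and ranks at most a fixed $D\le n/2$, the minimax threshold for a squared signal carried by a fixed fraction of machines is $(pq)^{1/2}n^{-1}m^{-1/(2D)}$. This holds for locally weak signals under a fourth-moment condition, and is attained by sending $D$ numbers per machine.

For standard normal covariates, arbitrary links and $2r\le n\le p^{1/2}$, detecting $r$ directions of Hermite degrees $k_1,\ldots,k_r$ and small fixed strength takes of order $p^{k_1+\cdots+k_r}/n^{2r}$ machines in the worst case.

## 1. Introduction

Data held by clinics, sensors or personal devices often consist of a great many small samples, which have little reason to follow the same regression. Reduced rank regression and sufficient dimension reduction summarize a regression by a few linear combinations of the covariates. Their number, the order, must be learned from the data. Many methods do this for one large sample, including sequential tests [12], penalization [2,4] and the ladle estimate [13].

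Chen, Xu and Zhu [5] brought order determination to heterogeneous distributed data. They allow the $j$th machine its own central subspace $\mathcal S_j$, of dimension $d_j$. Their target is the sum of these subspaces, and their estimate is built on the average loading matrix. When the subspaces really differ, however, the sum can be the whole space and the average can vanish, although every machine follows a single-index model. The extent to which the dimension can be reduced is then described by
$$d=\max_{1\le j\le m}d_j .$$

Existing approaches either borrow strength through a shared subspace [9,18,22], or obtain site-specific orders from the data of each site [3,14], which calls for strong local signals. We study the situation in which neither is available. It is an incidental parameter problem in the sense of Neyman and Scott [16], and its only structural parameter is an integer. We answer three questions.

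*How many observations must a machine hold?* To separate order $r$ from order $r-1$, it needs exactly $r$, $2r$ or $4r$ (Theorem 3). The first count applies to linear models with standard normal covariates and errors. The second applies to arbitrary smooth links with a common smooth covariate density on a ball, and the third to machine-specific densities. The last two concern the true structural dimension, without a linearity or coverage condition. In these two cases, with one observation fewer, a population of order $r-1$ can generate the same data law as one that admits no reduction at all.

*How weak may the signal be?* For bounded ranks and locally weak signals, Theorems 1 and 2 give matching bounds in $m,n,p,q$ under a fourth-moment condition. The machines together lower the local detection level $(pq)^{1/2}/n$ by the factor $m^{-1/(2d)}$, so the order itself enters the exponent. One round of scalar messages attains this rate, and pooling the raw data cannot improve it.

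*What do nonlinear links cost?* With standard normal covariates and $2r\le n\le p^{1/2}$, the worst-case number of machines has an exponent in $p$ equal to the sum of the Hermite degrees of the $r$ directions (Theorem 4). In a single sample, such degrees govern computational difficulty [6,7]. Here they limit every test.

Several ingredients have precedents. Unbiased estimates of minors and spectral moments appear in [8,10], and our statistic for rank one is of the type used in [23]. Moment matching is a standard source of lower bounds [11], and the role of the first unmatched invariant is familiar from multi-reference alignment [1]. The gradient estimate in Section 3.1 combines ideas from [17,21].

The closest identification results that we know are those of Vandermeulen and Scott [20] and McCormack [15]. The former find the group size that identifies a mixture with a given number of components, whereas our mixtures have arbitrarily many. The latter relates unbiased tests in multinomial models to the degrees of separating polynomials, and Lemma 5 uses a related duality. To our knowledge, the three questions above have not been answered before.

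Section 2 treats reduced rank regression, Section 3 turns to the structural dimension, and Section 4 discusses limitations.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i(\cdot)$ for the $i$th largest singular value. The $r$th elementary symmetric function of the eigenvalues of $M$ is $e_r(M)$, with $e_0=1$. The positive constants $c,C$ may change from line to line. Their dependence is specified in each theorem.

## 2. Distributed estimation

The machines are independent, and the $j$th holds $n$ independent copies of $(\mathbf x,\mathbf y)\in\mathbb R^p\times\mathbb R^q$ with law $P_j$. Under $P_j$ the covariates have mean zero and a nonsingular covariance matrix $\Sigma_j$. Put
$$Z_j=E_j(\mathbf x\mathbf y^\top),\qquad B_j=\Sigma_j^{-1}Z_j,\qquad d=\max_j\operatorname{rank}(B_j).$$
No relation among the $P_j$ is assumed.

### 2.1. A brief review of elementary symmetric functions

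The number $e_r(Z_jZ_j^\top)$ is nonnegative, and is positive exactly when $\operatorname{rank}(B_j)\ge r$. These numbers therefore cannot cancel across machines. To estimate them without bias we use their multilinear form.

Let $\Lambda_r$ be the orthogonal projection of $(\mathbb R^p)^{\otimes r}$ onto the antisymmetric tensors. For $p\times p$ matrices, define
$$\mathcal E(M_1,\ldots,M_r)=\operatorname{tr}\{\Lambda_r(M_1\otimes\cdots\otimes M_r)\},$$
with value one for an empty list. This function is multilinear, and
$$\mathcal E(M,\ldots,M)=e_r(M),\qquad \mathcal E(\mathbf v_1\mathbf v_1^\top,\ldots,\mathbf v_r\mathbf v_r^\top)=\det(\mathbf v_a^\top\mathbf v_b)_{a,b\le r}/r!. \tag{1}$$
In particular, on positive semidefinite matrices it is nonnegative and monotone in each argument. Expanding $\Lambda_r$ over permutations expresses $\mathcal E$ through traces of products of the $M_a$, so no tensor has to be stored.

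### 2.2. A distributed estimate of the largest local rank

Let $D$ be an upper bound on $d$, suppose $n\ge2D$, and put
$$\tau=(pq)^{1/2}/n.$$

If $n\ge2D(2D+1)$, each machine forms disjoint groups labelled $0,\ldots,2D$. Every group consists of $2D$ disjoint blocks of $n_0=\lfloor n/\{2D(2D+1)\}\rfloor$ observations. For smaller $n$, it forms only group $0$, with $n_0=1$.

Within group $l$, let $\widehat Z_1,\ldots,\widehat Z_D,\widehat Z_1',\ldots,\widehat Z_D'$ be the block averages of $\mathbf x\mathbf y^\top$. Machine $j$ computes
$$\widehat A_r^{(l)}=\tau^{-r}\mathcal E(\widehat Z_1\widehat Z_1'^\top,\ldots,\widehat Z_r\widehat Z_r'^\top),\qquad \widehat S=1+\sum_{l\ge1}\sum_{r=1}^D|\widehat A_r^{(l)}|,\qquad T_{j,r}=\widehat A_r^{(0)}/\widehat S. \tag{2}$$

The denominator prevents a few machines with strong signals from dominating the variance. Since it is independent of the numerator, $T_{j,r}$ has mean exactly zero whenever $\operatorname{rank}(B_j)<r$.

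**Algorithm 1** Distributed determination of the largest local rank

*Input:* the local samples, the bound $D$ and a threshold $t>0$.

1. Machine $j$ computes $T_{j,1},\ldots,T_{j,D}$ from (2).
2. It sends these $D$ numbers to the central machine.

*Output:* $\widehat d=\max\{r\le D:\sum_jT_{j,r}>tm^{1/2}\}$, where $\max\emptyset=0$.

### 2.3. Theoretical properties

We use the following conditions.

**(C1)** $E_j(\mathbf x^\top A\mathbf y)^2\le\kappa\|A\|_F^2$ for every $j$ and every $A\in\mathbb R^{p\times q}$.

**(C2)** $d\le D\le\min(p,q)$.

**(C3)** If $d\ge1$, then $\sigma_d^2(Z_j)\ge\lambda$ for at least $\varepsilon m$ machines.

Under (C2), Condition (C1) holds with $\kappa=D+2$ for centered, jointly normal observations whose marginal covariance matrices are bounded by the identity. The ratios between nonzero singular values are unrestricted, both within and across machines. Define
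$$\vartheta_r=\varepsilon^2m\,\{\min(1,\lambda/\tau)\}^{2r}.$$

**Theorem 1.** *Assume (C1)–(C3) and $n\ge2D$. There is a constant $C$, depending only on $D$ and $\kappa$, such that*
$$\Pr(\widehat d\ne d)\le C/t^2$$
*whenever $d=0$ or $\vartheta_d\ge Ct^2$.*

The proof needs two lemmas. The first allows countably many columns, for use in Section 3.2.

**Lemma 1.** *Let $\widehat Z_1,\ldots,\widehat Z_r$ be independent, square integrable random matrices with $p$ rows. Suppose that $\widehat Z_a$ has mean $Z_{(a)}$ and a covariance operator of Frobenius norm at most $\tau_a$. Let $(\widehat Z_a')_{a\le r}$ be an independent copy, and put $M_a=Z_{(a)}Z_{(a)}^\top$. Then $\widehat{\mathcal E}=\mathcal E(\widehat Z_1\widehat Z_1'^\top,\ldots,\widehat Z_r\widehat Z_r'^\top)$ has mean $\mathcal E(M_1,\ldots,M_r)$, and*
$$(E\widehat{\mathcal E}^2)^{1/2}\le\sum_{I\subseteq\{1,\ldots,r\}}\mathcal E(M_a:a\notin I)\prod_{a\in I}\tau_a .$$

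**Proof of Lemma 1.** The mean follows from multilinearity. Put $\xi=\Lambda_r(\widehat Z_1\otimes\cdots\otimes\widehat Z_r)$, and define $\xi'$ from the copy. Then $\widehat{\mathcal E}=\langle\xi,\xi'\rangle$. Hence $(E\widehat{\mathcal E}^2)^{1/2}$ is the Frobenius norm of the second-moment operator of $\xi$.

Write $N_a=\widehat Z_a-Z_{(a)}$ and expand
$$\xi=\sum_IW_I\Big(\bigotimes_{a\in I}N_a\Big).$$
Here the linear map $W_I$ inserts the means in the positions outside $I$ and applies $\Lambda_r$. Different terms have zero cross moments. The second-moment operator is therefore $\sum_IW_I\{\bigotimes_{a\in I}\operatorname{cov}(N_a)\}W_I^*$, whose Frobenius norm is at most $\sum_I\|W_I\|^2\prod_{a\in I}\tau_a$.

Antisymmetrizing the positions outside $I$ before applying $\Lambda_r$ does not change the result. Thus
$$\|W_I\|^2\le\Big\|\Lambda_{r-|I|}\bigotimes_{a\notin I}Z_{(a)}\Big\|_F^2=\mathcal E(M_a:a\notin I).\qquad\square$$

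For a given machine, put $\rho_i=\sigma_i^2(Z_j)/\tau$ and $a_r=e_r(Z_jZ_j^\top)/\tau^r$. Let $S=\sum_{r=0}^Da_r=\prod_{i=1}^D(1+\rho_i)$.

**Lemma 2.** *Under (C1), (C2) and $n\ge2D$, we have $ET_{j,r}^2\le C$ and $ET_{j,r}\ge ca_r/S$. Moreover, $ET_{j,r}=0$ if $a_r=0$.*

**Proof of Lemma 2.** By (C1), the covariance operator of a block average has Frobenius norm at most $\kappa(pq)^{1/2}/n_0\le C\tau$. Lemma 1 gives
$$E\widehat A_r^{(l)}=a_r,\qquad \{E(\widehat A_r^{(l)})^2\}^{1/2}\le a_r+C\sum_{i<r}a_i\le CS. \tag{3}$$
By independence, $ET_{j,r}=a_rE\widehat S^{-1}$. Jensen's inequality and (3) give $E\widehat S^{-1}\ge c/S$. This proves both statements about the mean. For the second moment, it remains to show that
$$E(S/\widehat S)^2\le C. \tag{4}$$

Taking $A=Z_j$ in (C1) yields $\|Z_j\|_F^2\le\kappa$. If $n<2D(2D+1)$, it follows that $\rho_i\le\kappa n\le C$, which proves (4).

Otherwise, let $r_0$ be the number of indices with $\rho_r\ge1$, so that $S\le2^D\rho_1\cdots\rho_{r_0}$. For $1\le r\le r_0$ we have $a_r\ge\rho_1\cdots\rho_r$ and $\sum_{i<r}a_i\le Ca_r/\rho_r$. By (3),
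$$\operatorname{var}(\widehat A_r^{(l)})\le Ca_r^2/\rho_r.$$

Call such an $r$ *bad* if $|\widehat A_r^{(l)}|<a_r/2$ for all $l\in\{1,\ldots,2D\}$. Chebyshev's inequality and independence give $\Pr(r\text{ is bad})\le C\rho_r^{-2D}$. If no index is bad, then $S/\widehat S\le2^{D+1}$. If $r$ is the first bad index, then $\widehat S\ge\rho_1\cdots\rho_{r-1}/2$, and so $S/\widehat S\le2^{D+1}\rho_r^D$. Summing over $r$ proves (4). $\square$

**Proof of Theorem 1.** By Lemma 2, each $\sum_jT_{j,r}$ has variance at most $Cm$. Its mean is zero when $r>d$, so $\Pr(\widehat d>d)\le C/t^2$.

Suppose $d\ge1$. Every $ET_{j,d}$ is nonnegative. The machines specified in (C3) have rank exactly $d$, and for them
$$a_d/S=\prod_{i\le d}\frac{\rho_i}{1+\rho_i}\ge2^{-d}\{\min(1,\lambda/\tau)\}^d .$$
Consequently $\sum_jET_{j,d}\ge c(m\vartheta_d)^{1/2}\ge2tm^{1/2}$. Chebyshev's inequality gives $\Pr(\widehat d<d)\le C/t^2$. $\square$

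The next theorem shows that $\vartheta_d$ is the right measure of difficulty, even for an estimate that sees all the observations.

**Theorem 2.** *Let $1\le r\le D\le\min(p,q)$, $n\ge1$, $\kappa\ge3$ and $0<\varepsilon\le1/4$. There are constants $c,C$, depending only on $r$, with the following property. If $\lambda\le c\min(1,\tau)$, every estimate $\widetilde d$ satisfies*
$$\sup\Pr(\widetilde d\ne d)\ge\tfrac14\exp(-C\vartheta_r)-\exp(-\varepsilon m/4).$$
*The supremum is over normal laws $P_1,\ldots,P_m$ satisfying (C1)–(C3) with $d\in\{r-1,r\}$.*

We isolate a testing inequality that will be used twice.

**Lemma 3.** *Let $L_0,L_1$ be probability densities with respect to a law $Q$, and let $0<s\le1/2$. Let $Q_0$ and $Q_1$ have densities $(1+L_0)/2$ and $(1+L_0)/2+s(L_1-L_0)$. The two error probabilities of any test between $Q_0^{\otimes m}$ and $Q_1^{\otimes m}$ add up to at least*
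$$\tfrac12\exp\{-2ms^2E_Q(L_1-L_0)^2\}.$$

**Proof of Lemma 3.** The density of $Q_0$ is at least $1/2$. Hence
$$\mathrm{KL}(Q_1\|Q_0)\le\chi^2(Q_1\|Q_0)\le2s^2E_Q(L_1-L_0)^2.$$
Apply the inequality $\int\min(dP,dP')\ge\frac12\exp\{-\mathrm{KL}(P\|P')\}$ [19, Lemma 2.6] to the product laws. $\square$

**Proof of Theorem 2.** There are three steps.

*Step 1. Construct two spectra.* Let $\mathbf u^0$ be the vector of roots of $\prod_{i=0}^{r-1}(z-i)$. Change the constant coefficient slightly, in the direction that moves the root $0$ to the right, and let $\mathbf u^1$ be the new vector of roots. These are real and positive. Multiply both vectors by a common constant so that all nonzero entries are at least one. The two vectors have the same elementary symmetric functions of degrees $1,\ldots,r-1$.

Let $U\in\mathbb R^{p\times r}$ and $V\in\mathbb R^{q\times r}$ be independent, uniformly distributed orthonormal frames. Denote by $\pi_i$ the law of
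$$Z=U\operatorname{diag}(\lambda\mathbf u^i)^{1/2}V^\top .$$
Given $Z$, let $(\mathbf x,\mathbf y)$ be centered normal with identity marginal covariances and cross covariance $Z$. For small $c$ we have $\|Z\|_F\le1/2$. Then (C1) holds, because
$$E(\mathbf x^\top A\mathbf y)^2=\|A\|_F^2+\langle A,Z\rangle^2+\operatorname{tr}(A^\top ZA^\top Z)\le3\|A\|_F^2 .$$

*Step 2. Compare the mixtures.* Let $Q$ be the law of one local sample at $Z=0$. Let $L_Z$ be the likelihood ratio, and put $L_i=\int L_Z\,d\pi_i$. A normal integral gives
$$E_Q(L_ZL_{Z'})=\det(I-Z^\top Z')^{-n}=\sum_{\ell\ge0}F_\ell(Z,Z'),$$
where $F_\ell$ is a homogeneous polynomial of degree $\ell$ in each argument. The quantity $E_Q(L_1-L_0)^2$ is the integral of this series against $(\pi_1-\pi_0)^{\otimes2}$.

After averaging over $U$ and $V$, the polynomial $F_\ell$ is invariant under permutations and sign changes of the singular values of $Z$. It therefore vanishes for odd $\ell$. For even $\ell$ it is a symmetric polynomial of degree $\ell/2$ in their squares. By Step 1, all terms with $\ell<2r$ cancel.

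The matrix $Z^\top Z'$ has at most $r$ nonzero eigenvalues. Their moduli are bounded by $w=C\lambda\|U^\top U'\|\|V^\top V'\|$, and $w\le1/2$ for small $c$. Comparison with the Taylor series of $(1-w)^{-nr}$ gives
$$\sum_{\ell\ge2r}|F_\ell|\le\binom{nr+2r-1}{2r}\frac{w^{2r}}{(1-w)^{nr+2r}}\le(3rnw)^{2r}e^{6rnw}.$$
Moreover $nw\le C(\lambda/\tau)\zeta$, where
$$\zeta=(p\|U^\top U'\|_F^2+q\|V^\top V'\|_F^2)/2.$$
The even moments of the entries of $p^{1/2}U^\top U'$ and $q^{1/2}V^\top V'$ are bounded by those of a standard normal variable. Jensen's inequality thus gives $E\exp\{\zeta/(4r^2)\}\le2^{1/2}$. For sufficiently small $\lambda/\tau$ we conclude that
$$E_Q(L_1-L_0)^2\le C(\lambda/\tau)^{2r}. \tag{5}$$

*Step 3. Randomize the machines.* Draw $Z_1,\ldots,Z_m$ independently, all from the first or all from the second of
$$\tfrac12\delta_0+\tfrac12\pi_0,\qquad \tfrac12\delta_0+(\tfrac12-2\varepsilon)\pi_0+2\varepsilon\pi_1,$$
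where $\delta_0$ is the point mass at zero. By the binomial Chernoff bound, (C3) holds with $d=r-1$ in the first case and $d=r$ in the second, except with probability at most $e^{-\varepsilon m/4}$. Lemma 3 with $s=2\varepsilon$ and (5) complete the proof. $\square$

To summarize, fix $D$, $\kappa\ge3$ and $\varepsilon\le1/4$. Let $m\to\infty$, with $n\ge2D$ and $\lambda\le c\min(1,\tau)$, while $n,p,q$ may vary. Uniformly consistent order determination under (C1)–(C3) is possible if and only if
$$\frac{\lambda}{(pq)^{1/2}\,n^{-1}\,m^{-1/(2D)}}\longrightarrow\infty .$$
For sufficiency, take $t=\vartheta_D^{1/4}$ in Theorem 1.

The expansion in Step 2 also gives $E_Q(L_i-1)^2\le C(\lambda/\tau)^2$. Near the threshold, therefore, the sample of any one machine in this construction is asymptotically indistinguishable from independent noise. Just above it, the machines together nevertheless recover the exact order.

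## 3. Order determination

The central subspace $\mathcal S(P)$ is the smallest subspace such that the response is independent of $\mathbf x$ given the projection of $\mathbf x$ onto it. Under the linearity condition, a loading matrix built from transformations of the response has its column space inside $\mathcal S(P)$ [5, Proposition 1]. The inclusion can be strict. We now determine $\dim\mathcal S(P)$ itself.

For a real response $Y$, fix an enumeration $b_1,b_2,\ldots$ of the rationals and put $g_l(\mathbf x)=\Pr(Y\le b_l\mid\mathbf x)$. These functions determine the conditional law of $Y$.

### 3.1. The number of observations per machine

Keep $n$ and the dimensions fixed, and draw $P_1,\ldots,P_m$ independently from an unknown population $G$. Let $d(G)$ be the largest value that $\dim\mathcal S(P)$ takes with positive probability. We consider three models, labelled by $\nu\in\{1,2,4\}$.

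**(M1)** $\mathbf y=B^\top\mathbf x+\boldsymbol\epsilon$, where $\mathbf x$ and $\boldsymbol\epsilon$ are independent standard normal vectors. The matrix $B$ varies with $P$, and $\|B\|$ has finite moments of all orders under $G$.

**(M2)** The response is real, and $\mathbf x$ has an unknown positive density $f$ on the open unit ball, common to all $P$. The functions $f$ and $\nabla g_l$ are bounded and Lipschitz, uniformly in $l$ and $P$. The bounds may depend on $G$.

**(M4)** The conditions of (M2) hold, except that $f$ may vary with $P$.

In (M1), $\dim\mathcal S(P)=\operatorname{rank}(B)$. In the other two models, convexity of the ball implies that $\mathcal S(P)$ is the span of all the gradients $\nabla g_l(\mathbf x)$. It is therefore the column space of
$$M(P)=\sum_l2^{-l}\int f^4(\mathbf z)\nabla g_l(\mathbf z)\nabla g_l(\mathbf z)^\top d\mathbf z .$$

**Theorem 3.** *Let $\nu\in\{1,2,4\}$ and $n\ge1$, and consider model (M$\nu$).*

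*(i) There is an estimate that converges in probability to $\min\{d(G),\lfloor n/\nu\rfloor\}$ as $m\to\infty$, for every $G$ in the model.*

*(ii) Suppose $\lfloor n/\nu\rfloor\le d<p$, and also $d<q$ if $\nu=1$. The model contains populations $G,G'$ with $d(G)=d$ and $d(G')=d+1$ under which the data have the same law for every $m$.*

*(iii) If $\nu\in\{2,4\}$, the value $d+1$ in (ii) can be replaced by any $d'\in\{d+1,\ldots,p\}$. The response can be binary, with every machine having dimension $d$ under $G$ and dimension $d'$ under $G'$.*

We prepare one lemma for each direction. From four observations, and for $0<h<1$, define
$$\widehat M_h=h^{-3p-4}J_h\,(\mathbf x_1-\mathbf x_2)(\mathbf x_3-\mathbf x_4)^\top\sum_l2^{-l}I(Y_1\le b_l)I(Y_3\le b_l).$$
Here $J_h$ is the indicator that $\|\mathbf x_1-\mathbf x_2\|$, $\|\mathbf x_3-\mathbf x_4\|$ and $\|\mathbf x_1+\mathbf x_2-\mathbf x_3-\mathbf x_4\|/2$ are all smaller than $h$. The responses $Y_2$ and $Y_4$ are not used.

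**Lemma 4.** *In (M2) and (M4), $\|\widehat M_h\|\le h^{-3p-2}$. Moreover, $E_P\widehat M_h=c_pM(P)+O(h)$ uniformly in $P$, where $c_p>0$ depends only on $p$.*

**Proof of Lemma 4.** The first bound is immediate. For the second, condition on the covariates, and use the invariance of $J_h$ under the exchanges $1\leftrightarrow2$ and $3\leftrightarrow4$. Then substitute
$$\mathbf x_{1,2}=\mathbf z\pm h\mathbf s/2,\qquad \mathbf x_{3,4}=\mathbf z+h\mathbf w\pm h\mathbf s'/2.$$
The Jacobian is $h^{3p}$, and $\mathbf s,\mathbf s',\mathbf w$ range over the unit ball. We obtain
$$E_P\widehat M_h=\frac14\sum_l2^{-l}\int\frac{g_l(\mathbf x_1)-g_l(\mathbf x_2)}h\,\frac{g_l(\mathbf x_3)-g_l(\mathbf x_4)}h\,\mathbf s\mathbf s'^\top\prod_{i=1}^4f(\mathbf x_i)\,d\mathbf z\,d\mathbf s\,d\mathbf s'\,d\mathbf w .$$
The integrand is bounded, so the points $\mathbf z$ within $2h$ of the boundary contribute $O(h)$. Elsewhere it equals
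$$f^4(\mathbf z)\,\mathbf s\mathbf s^\top\nabla g_l(\mathbf z)\nabla g_l(\mathbf z)^\top\mathbf s'\mathbf s'^\top+O(h).$$
The integral of $\mathbf s\mathbf s^\top$ over the ball is a positive multiple of the identity, and the result follows. $\square$

For the converse, fix $0\le d<d'$. If $\nu=4$, let $\theta=(\alpha,\beta_1,\ldots,\beta_{d'},\gamma_1,\ldots,\gamma_{d'})$. If $\nu=2$, let $\theta=(\gamma_1,\ldots,\gamma_{d'})$ and set $\alpha=\beta_k=0$. In both cases $\theta$ ranges over the cube $\mathcal K$ with sides $[-1/4,1/4]$. Put
$$\Delta_k=\gamma_k-\alpha\beta_k,$$
which is a polynomial of degree $\nu/2$. Let $\mathcal K_s$ be the subset of $\mathcal K$ on which exactly $s$ of the $\Delta_k$ are nonzero.

**Lemma 5.** *If $n<\nu(d+1)$, there are finitely supported probability measures on $\mathcal K_d$ and on $\mathcal K_{d'}$ whose moments agree up to degree $n$.*

**Proof of Lemma 5.** Map $\theta$ to the vector of its monomials of degrees $1,\ldots,n$. If the claim fails, the images of $\mathcal K_d$ and $\mathcal K_{d'}$ have disjoint convex hulls. A separating hyperplane gives a nonconstant polynomial $R$ of degree at most $n$, with $R\le0$ on $\mathcal K_d$ and $R\ge0$ on $\mathcal K_{d'}$.

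The set $\mathcal K_{d'}$ is dense in $\mathcal K$, so $R\ge0$ on $\mathcal K$ and $R=0$ on $\mathcal K_d$. By continuity, $R$ vanishes on $\mathcal K_0\cup\cdots\cup\mathcal K_d$.

Suppose that $R$ vanishes on $\mathcal K_0\cup\cdots\cup\mathcal K_s$, where $d\le s<d'$. Choose a set $I$ of $s+1$ indices. For $k\notin I$, fix the value of $\beta_k$ and substitute $\gamma_k=\alpha\beta_k$. This substitution is affine, so the resulting polynomial $R_I$ has degree at most $n$. It is nonnegative on its cube, and vanishes there whenever $\Delta_k=0$ for some $k\in I$.

Since $|\alpha\beta_k|\le1/16$, each such zero is an interior minimum in the variable $\gamma_k$. Hence $R_I$ and $\partial R_I/\partial\gamma_k$ both vanish identically at $\gamma_k=\alpha\beta_k$, and $\Delta_k^2$ divides $R_I$. The $\Delta_k$ are pairwise coprime, so $\prod_{k\in I}\Delta_k^2$ divides $R_I$. This product has degree $\nu(s+1)>n$, which forces $R_I=0$.

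Thus $R$ vanishes on $\mathcal K_{s+1}$. By induction it vanishes on $\mathcal K$, a contradiction. $\square$

**Proof of Theorem 3.** We first construct the estimate and then the indistinguishable populations.

*Step 1. Prove (i).* Let $h=1/\log m$ and $1\le r\le\lfloor n/\nu\rfloor$.

In (M4), each machine computes $r$ copies of $\widehat M_h$ from disjoint quadruples and applies $\mathcal E$ to them. By (1) and Lemma 4, the result has conditional mean $c_p^re_r\{M(P)\}+O(h)$, and is bounded by a constant times $h^{-(3p+2)r}$. By Chebyshev's inequality, its average over the machines is
$$c_p^rE_Ge_r\{M(P)\}+O_p(h).$$

In (M2), arrange the machines in disjoint pairs. The first machine of a pair supplies $(\mathbf x_1,Y_1)$ and $(\mathbf x_3,Y_3)$ for each quadruple, and the second supplies $\mathbf x_2,\mathbf x_4$. Because $f$ is common, the same conclusion holds with only $2r$ observations per machine.

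In (M1), stack $r$ observations as the rows of $\mathbf X$ and $\mathbf Y$, and put $F(A)=\det(AA^\top)$. Let $\Gamma$ be an independent $r\times q$ standard normal matrix. The real polynomial $\widetilde F(\mathbf Y)=E_\Gamma F(\mathbf Y+\sqrt{-1}\,\Gamma)$ has conditional mean $F(\mathbf XB)$, since all positive integer powers of a circular complex normal variable have mean zero. Rotation invariance and the Cauchy–Binet formula give
$$E_{\mathbf X}F(\mathbf XB)=r!\,e_r(BB^\top).$$
The average of $\widetilde F$ over the machines is therefore $r!\,E_Ge_r(BB^\top)+O_p(m^{-1/2})$.

In each model the limit is positive if $r\le d(G)$ and zero otherwise. Estimate the order by the largest $r$ whose average exceeds $h^{1/2}$, and by zero if there is none. This proves (i).

*Step 2. Prove (ii) and (iii) for $\nu\in\{2,4\}$.* Write $\mathbf x=(X_1,\ldots,X_p)^\top$. Choose a nonzero smooth function $\psi$, supported in $(3/4,1)$, such that $|\psi|\le1$ and $\psi(X_1)$ integrates to zero over the ball. The caps $\{X_k>3/4\}$ of the ball are disjoint.

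For $Y\in\{-1,1\}$, let $P_\theta$ have density
$$1+\alpha Y+\sum_{k=1}^{d'}(\beta_k+\gamma_kY)\psi(X_k) \tag{6}$$
with respect to the uniform law. This density is at least $1/4$. The covariate density is proportional to $1+\sum_k\beta_k\psi(X_k)$, and is uniform when $\nu=2$. Since the caps are disjoint,
$$E_\theta(Y\mid\mathbf x)=\alpha+\sum_{k=1}^{d'}\frac{\Delta_k\psi(X_k)}{1+\beta_k\psi(X_k)} .$$
The smoothness conditions hold, and $\mathcal S(P_\theta)$ is spanned by the coordinate axes for which $\Delta_k\ne0$.

The density (6) is affine in $\theta$, so the density of $n$ observations is a polynomial of degree at most $n$ in $\theta$. The condition $d\ge\lfloor n/\nu\rfloor$ is equivalent to $n<\nu(d+1)$. The two measures in Lemma 5 therefore give the required populations.

*Step 3. Prove (ii) for $\nu=1$.* Here $d\ge n$. Let $\mathcal W_s$ be the Wishart law on $(d+1)\times(d+1)$ matrices with $s$ degrees of freedom and identity scale. For positive semidefinite $A$ and $0\le k\le d$,
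$$\int e_k(W)e^{-\operatorname{tr}(AW)/2}\,d\mathcal W_d=\det(I+A)^{-d/2}\frac{d!}{(d-k)!}\,e_k\{(I+A)^{-1}\}.$$
Indeed, the exponential factor changes the scale matrix to $(I+A)^{-1}$. Each principal minor of order $k$ then has mean $d!/(d-k)!$ times the corresponding minor of that matrix.

If $A$ is singular, then
$$0=\det\{I-(I+A)^{-1}\}=\sum_{k=0}^{d+1}(-1)^ke_k\{(I+A)^{-1}\}.$$
Put $v(W)=\sum_{k=0}^d(-1)^{d-k}\{(d-k)!/d!\}e_k(W)$. The last two displays show that, for singular $A$,
$$\int v(W)e^{-\operatorname{tr}(AW)/2}\,d\mathcal W_d=\det(I+A)^{-(d+2)/2}=\int e^{-\operatorname{tr}(AW)/2}\,d\mathcal W_{d+2}.$$
Let $v_+$ and $v_-$ be the positive and negative parts of $v$. The measures $v_+\mathcal W_d$ and $v_-\mathcal W_d+\mathcal W_{d+2}$ have equal Laplace transforms at all singular $A$. Taking $A=0$ shows that they have equal mass, and we normalize both.

Draw $W$ from either measure. Let $B$ be $\Gamma W^{1/2}$ padded with zero columns, where $\Gamma$ is now a $p\times(d+1)$ standard normal matrix. The resulting populations satisfy (M1) and have orders $d$ and $d+1$.

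Given the $n\times p$ design $\mathbf X$, the characteristic function of $\mathbf X\Gamma W^{1/2}$ at $\Xi$ is $E\exp\{-\operatorname{tr}(AW)/2\}$, with $A=\Xi^\top\mathbf X\mathbf X^\top\Xi$. This matrix has rank at most $n\le d$, so it is singular. The two data laws coincide. $\square$

Lemma 5 also shows that $n\ge2D$ cannot be dropped from Theorem 1. On $\{-1,1\}^{p+q}$, consider the densities $1+D^{-1}\sum_{k\le D}\gamma_kX_kY_k$ with respect to the uniform law. They satisfy (C1) with $\kappa=2$, and their loading rank is the number of nonzero $\gamma_k$. When $n<2D$, ranks $D-1$ and $D$ are thus confounded at some fixed positive signal level, however large $m$ is.

### 3.2. The number of machines

We now let $p$ grow and take $\mathbf x\sim N(0,I_p)$ on every machine. The laws $P_1,\ldots,P_m$ are otherwise arbitrary, with a real response and no smoothness assumption.

Put $\mathbf y=(2^{-l/2}I(Y\le b_l))_{l\ge1}$, so that $\|\mathbf y\|\le1$. Let $H_k$ be the normalized Hermite tensors, that is, the symmetric tensors defined by
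$$\exp(\mathbf s^\top\mathbf x-\|\mathbf s\|^2/2)=\sum_{k\ge0}\langle H_k(\mathbf x),\mathbf s^{\otimes k}\rangle/(k!)^{1/2}.$$
For $k\ge1$, regard $Z^{(k)}=E\{H_k(\mathbf x)\otimes\mathbf y\}$ as a matrix with $p$ rows, and put $M^{(k)}=Z^{(k)}Z^{(k)\top}$. Degrees one and two correspond to first- and second-order inverse regression.

A square integrable function of $\mathbf x$ depends only on the projection onto $\mathcal S$ exactly when its $k$th Hermite coefficient lies in $\mathcal S^{\otimes k}$ for every $k$. Applied to the $g_l$, this shows that $\mathcal S(P)$ is the sum of the column spaces of the $M^{(k)}$.

For a profile $\mathbf k=(k_1,\ldots,k_r)$ of positive integers, define
$$\mu_{\mathbf k}(P)=\mathcal E(M^{(k_1)},\ldots,M^{(k_r)}),\qquad K=k_1+\cdots+k_r .$$
By (1), $\mu_{\mathbf k}(P)>0$ exactly when one vector can be chosen from each of these $r$ column spaces so that the choices are linearly independent. Consequently $\dim\mathcal S(P)\ge r$ if and only if $\mu_{\mathbf k}(P)>0$ for some profile. We test
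$$\mathcal H_0:\ \max_j\dim\mathcal S(P_j)<r\qquad\text{against}\qquad\mathcal H_1:\ m^{-1}\sum_j\mu_{\mathbf k}(P_j)\ge\mu ,$$
where $\mu>0$. The risk of a test is the sum of its maximal error probabilities under the two hypotheses.

**Theorem 4.** *Fix $\mathbf k$, assume $2r\le n\le p^{1/2}$, and put $\vartheta=m\mu^2n^{2r}/p^K$. There are constants $c,C$, depending only on $\mathbf k$ and the enumeration $(b_l)$, such that:*

*(i) a test using one number from each machine has risk at most $C/\vartheta$;*

*(ii) if $\mu\le c$, every test based on all the data has risk at least $\frac12e^{-C\vartheta}-e^{-cm}$.*

**Proof of Theorem 4.** *Part (i).* Each machine forms $2r$ disjoint blocks of size $\lfloor n/(2r)\rfloor$. It estimates each $Z^{(k_a)}$ by two block averages and sends the statistic $\widehat{\mathcal E}$ of Lemma 1. This is unbiased for $\mu_{\mathbf k}(P_j)$.

We have $E\langle A,H_k(\mathbf x)\rangle^2\le\|A\|_F^2$ and $\|\mathbf y\|\le1$. The covariance operator of $H_k(\mathbf x)\otimes\mathbf y$ thus has operator norm at most one and trace at most $p^k$, so its Frobenius norm is at most $p^{k/2}$. Bessel's inequality gives $\operatorname{tr}M^{(k)}\le1$, and hence $\mathcal E(M^{(k_a)}:a\notin I)\le1$ for every $I$. By Lemma 1 and $n\le p^{1/2}$,
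$$(E\widehat{\mathcal E}^2)^{1/2}\le\prod_{a=1}^r(1+4rp^{k_a/2}/n)\le Cp^{K/2}/n^r .$$
Reject when the average message exceeds $\mu/2$. Chebyshev's inequality proves (i).

*Part (ii).* For each $a$, choose a function $\varphi_a$ with $|\varphi_a|\le1$ whose first nonzero Hermite coefficient has degree $k_a$. Such a function exists because the Hermite polynomials of degrees $0,\ldots,k_a$ are linearly independent on $[-1,1]$. Denote its normalized coefficients by $\widehat\varphi_a(k)$.

Let $\mathbf u_1,\ldots,\mathbf u_r$ be a uniformly distributed orthonormal frame. For $\theta\in[-1,1]^r$, define
$$\Pr(Y=\pm a\mid\mathbf x)=\{1\pm\theta_a\varphi_a(\mathbf u_a^\top\mathbf x)\}/(2r),\qquad a\in\{1,\ldots,r\}.$$
The structural dimension is at most the number of nonzero $\theta_a$.

Let $\mathbf t_a$ be the difference between the values of $\mathbf y$ at $Y=a$ and $Y=-a$. These vectors are linearly independent, and
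$$Z^{(k)}=(2r)^{-1}\sum_a\theta_a\widehat\varphi_a(k)\,\mathbf u_a(\mathbf u_a^{\otimes(k-1)}\otimes\mathbf t_a)^\top .$$
The Gram matrix of the vectors in parentheses is bounded below by $cI$. If $|\theta_a|=\eta$ for every $a$, it follows that $M^{(k_a)}\succeq c\eta^2\mathbf u_a\mathbf u_a^\top$. By (1) and monotonicity,
$$\mu_{\mathbf k}(P)\ge c_1\eta^{2r} \tag{7}$$
for a constant $c_1>0$. Choose $\eta$ so that $c_1\eta^{2r}=2^{r+1}\mu$. For small $\mu$ we have $\eta\le1$.

Let $\omega$ be uniform on $\{-\eta,\eta\}$. Separating positive and negative terms, write
$$(\omega-\delta_0)^{\otimes r}=2^{r-1}(\pi_1-\pi_0),$$
where $\pi_0,\pi_1$ are probability measures. The event that all coordinates are nonzero has probability zero under $\pi_0$ and $2^{1-r}$ under $\pi_1$. A monomial has a nonzero integral against $\pi_1-\pi_0$ only if all $r$ of its exponents are positive and even.

Let $Q$ be the law of one local sample at $\theta=0$. Let $L_i$ be the likelihood ratio averaged over $\pi_i$ and the frame. The inner product under $Q$ of two unaveraged likelihood ratios is
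$$\Big(1+r^{-1}\sum_a\theta_a\theta_a'w_a\Big)^n,\qquad w_a=\sum_{k\ge k_a}\widehat\varphi_a(k)^2(\mathbf u_a^\top\mathbf u_a')^k,$$
and $|w_a|\le|\mathbf u_a^\top\mathbf u_a'|^{k_a}$.

Expand the power. The multinomial coefficient with exponents $\ell_1,\ldots,\ell_r$ is at most $\prod_an^{\ell_a}/\ell_a!$. Retaining only positive even exponents, and writing $\zeta_a=p^{1/2}|\mathbf u_a^\top\mathbf u_a'|$, we obtain
$$E_Q(L_1-L_0)^2\le E\prod_a\{\cosh(n\eta^2w_a)-1\}\le\frac{(n\eta^2)^{2r}}{p^K}E\prod_a\zeta_a^{2k_a}e^{\zeta_a}\le\frac{C\mu^2n^{2r}}{p^K}.$$
The second inequality uses $\cosh z-1\le z^2e^{|z|}$ and $n\eta^2\le p^{1/2}$. The third uses Hölder's inequality and the uniform sub-Gaussianity of the $\zeta_a$.

Finally, draw the machines independently, with independent frames and with $\theta$ from $(\delta_0+\pi_i)/2$. For $i=0$, the hypothesis $\mathcal H_0$ always holds. For $i=1$, each machine satisfies (7) with probability at least $2^{-r}$. By the Chernoff bound, $\mathcal H_1$ then holds except with probability at most $e^{-cm}$. Lemma 3 with $s=1/2$ proves (ii). $\square$

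Thus, for $\mu\le c$ and $m\to\infty$, the risk can tend to zero if and only if $m\mu^2n^{2r}/p^K\to\infty$. At a small fixed strength and a fixed local sample size $n\ge2r$, detecting $r$ directions that are visible to first-order inverse regression takes of order $p^r$ machines in the worst case. For directions visible only at second order, the number is $p^{2r}$.

## 4. Concluding remarks

The order can be learned from many small samples even when the directions themselves are unrelated across machines. In the models of Theorem 3, each direction costs one observation per machine when the regression is linear with known normal errors. Unknown links double this cost, and heterogeneous covariate densities double it again.

Several questions remain open. Theorems 1, 2 and 4 are sharp up to constants that depend on the order or the profile, so they do not cover a diverging order. Theorem 4 assumes $n\le p^{1/2}$; with larger samples, a machine may learn some directions locally and use them to find others. The estimate for (M2) and (M4) establishes identification, but it relies on rare clusters of nearby covariates, and we do not know the optimal rates in those models. No numerical study is reported here.
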